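# A Short Proof of the Trace Theorems for Exhaustive DPLL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the theorems of Huang and Darwiche that three versions of exhaustive DPLL search generate exactly the reduced FBDD, OBDD, and decision-DNNF circuits. We derive all three from one short argument. To generate a given circuit, we unfold it into a tree and give each leaf a private variable. A plain induction then replaces the ordered literals and color lists of the original proof. The same variables dispose of formula caching, which the original proof does not address. We assume that formulas sharing a cache key mention the same variables, as they do under syntactic caching. For OBDD it is also enough that such formulas be equivalent. For FBDD and decision-DNNF it is not: the characterization fails if the cache recognizes all logical equivalences.

## 1. Introduction

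The DPLL procedure (Davis, Logemann, & Loveland, 1962) decides the satisfiability of a CNF formula by trying the two values of a variable in turn. If both values are always explored, the record of the search is a circuit equivalent to the formula. On the clause $x \vee y$, for example, the search may test $x$, succeed at once when $x=1$, and go on to test $y$ when $x=0$. This record, called the *trace*, is a decision diagram for the clause.

Huang and Darwiche (2007) determined which circuits arise as traces. Free choice of variables gives the reduced FBDDs, a fixed variable order gives the reduced OBDDs, and decomposition into independent subformulas gives the reduced decision-DNNFs. It is easy to see that each trace lies in the stated language. The work is in the converse, where one must supply an input and an execution for each circuit.

Their proof for decision-DNNF builds a formula from the circuit and then writes instructions for the search into that formula. The literals of each clause are ordered, each literal carries a list of colors, and the execution reads and deletes colors to decide how to decompose. The argument rests on invariants about the leading literals and colors of all remaining clauses. It leaves open whether a cache hit can divert the execution.

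In this paper we give a proof that needs none of this bookkeeping. We keep the original rules for building the formula at internal nodes and change only the leaves, each of which receives a variable of its own. Every step of the search then undoes one step of the construction. No two subproblems submitted to the cache have the same variables, so a cache that distinguishes variable sets never responds. The one argument covers all three languages.

Section 2 defines the languages and Section 3 the algorithms. Section 4 states the theorem and gives the construction. Section 5, which the main proof does not use, examines the conventions on caches and clauses. We discuss previous work in Section 6 and conclude in Section 7. The proofs are in the appendix.

## 2. Propositional Languages

We use the compact notation in which the original proofs are written. A *circuit* is a rooted DAG with three kinds of nodes:

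- the *sinks* 0 and 1;
- *decision nodes* $\langle x,\alpha,\beta\rangle$, which stand for $(\neg x\wedge\alpha)\vee(x\wedge\beta)$;
- *and-nodes* $\bigwedge\{\alpha_1,\dots,\alpha_k\}$.

The literal $x$, for instance, is $\langle x,0,1\rangle$. We write $\mathrm{var}(\cdot)$ for the set of variables occurring in a circuit or formula.

**Definition 1.** *A circuit is a decision-DNNF if the variable of each decision node occurs in neither child, and the children of each and-node have pairwise disjoint variable sets. An FBDD is a decision-DNNF without and-nodes. An OBDD is an FBDD in which, for some total order $\pi$, the variable of each node precedes all variables below it.*

A circuit is *reduced* if no two nodes have the same label and children, and every internal node has at least two children, all distinct. Thus a node of either kind whose children all coincide is replaced by that child.

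The *unfolding* of a circuit is the tree obtained by duplicating shared nodes. By induction on height, distinct nodes of a reduced circuit have distinct unfoldings. A reduced circuit is therefore determined, up to isomorphism, by its unfolding.

## 3. Exhaustive Search and Its Trace

A *clause* is any finite set of literals, read as a disjunction, and a *CNF* is a finite set of clauses. The CNF $\Delta|_{x=b}$ is obtained by deleting the clauses satisfied by $x=b$ and removing the falsified literal from the others.

Traces are recorded by two functions that keep circuits reduced. The call get-node$(x,\alpha,\beta)$ returns $\alpha$ if $\alpha=\beta$, and $\langle x,\alpha,\beta\rangle$ otherwise. The call get-and-node$(S)$ returns the only member of the set $S$ if $|S|=1$, and $\bigwedge S$ otherwise. Both reuse a node if it already exists.

**Algorithm 1** DPLL(CNF $\Delta$), with an initially empty cache

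1. If $\Delta$ contains the empty clause, return 0.
2. If $\Delta$ has no variables, return 1.
3. Optionally, partition $\Delta$ into $k\ge2$ nonempty blocks $\Delta_1,\dots,\Delta_k$ with disjoint variable sets, and return get-and-node$(\{\mathrm{DPLL}(\Delta_1),\dots,\mathrm{DPLL}(\Delta_k)\})$.
4. If a circuit is cached under $\mathrm{key}(\Delta)$, return it.
5. Choose $x\in\mathrm{var}(\Delta)$.
6. Let $G=$ get-node$(x,\mathrm{DPLL}(\Delta|_{x=0}),\mathrm{DPLL}(\Delta|_{x=1}))$.
7. Cache $G$ under $\mathrm{key}(\Delta)$ and return $G$.

The algorithms of Huang and Darwiche (2007) are the following versions of this procedure.

- $\mathrm{DPLL}_d$ is the procedure as written. It is their Algorithm 6, where decomposition is likewise nondeterministic.
- $\mathrm{DPLL}_f$ omits Line 3. It is their Algorithm 4, or their Algorithm 2 if the cache is switched off.
- $\mathrm{DPLL}_o$ omits Line 3, takes a variable order $\pi$ as a second input, and chooses the first variable of $\Delta$ in that order. It is their Algorithm 5.

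The key is described there as identifying $\Delta$, in practice by its set of clauses. We need only the following weaker property.

> **(K)** Formulas with the same key have the same set of variables.

## 4. Mapping Exhaustive DPLL to FBDD, OBDD, and Decision-DNNF

The *language* of an algorithm is the set of circuits it returns, over all inputs and executions. The three parts below are Theorems 1, 2, and 3 of Huang and Darwiche (2007), with the meaning of the key made explicit.

**Theorem 1.** *Suppose that the cache is switched off or that its keys satisfy (K). Then*

*(a) the language of $\mathrm{DPLL}_f$ is the set of reduced FBDDs;*

*(b) the language of $\mathrm{DPLL}_o$ is the set of reduced OBDDs;*

*(c) the language of $\mathrm{DPLL}_d$ is the set of reduced decision-DNNFs.*

The input that generates a reduced circuit $G$ is built as follows. Unfold $G$ into a tree, and give each leaf $u$ a new variable $t_u$, its *tag*. For every node $u$ of the tree, define

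$$
\Delta_u=
\begin{cases}
\{\,t_u,\ \neg t_u\,\} & \text{if } u \text{ is a 0-leaf},\\
\{\,t_u\vee\neg t_u\,\} & \text{if } u \text{ is a 1-leaf},\\
\{x\vee c : c\in\Delta_v\}\cup\{\neg x\vee c : c\in\Delta_w\} & \text{if } u=\langle x,v,w\rangle,\\
\Delta_{v_1}\cup\dots\cup\Delta_{v_k} & \text{if } u=\bigwedge\{v_1,\dots,v_k\}.
\end{cases}
\tag{1}
$$

The input is the formula at the root. For $G=\langle x,0,1\rangle$ it is
$$(x\vee t_1)\wedge(x\vee\neg t_1)\wedge(\neg x\vee t_2\vee\neg t_2).$$
Branching on $x$ recovers the two leaf formulas. Branching on a tag then gives the same sink on both sides, so get-node discards the test. The tags are thus visible to the cache but absent from the trace.

## 5. The Role of the Conventions

We first show why the cache has to be considered, and then show how to avoid the tautological clause in (1).

### 5.1 Cache Keys

Consider the two OBDDs for $x\oplus y$,
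$$P=\langle x,\langle y,0,1\rangle,\langle y,1,0\rangle\rangle,\qquad Q=\langle y,\langle x,0,1\rangle,\langle x,1,0\rangle\rangle,$$
and the reduced FBDD $H=\langle z,P,Q\rangle$.

The original construction is (1) with the empty clause at 0-leaves and no clause at 1-leaves. It assigns the same clause set $\{x\vee y,\ \neg x\vee\neg y\}$ to $P$ and to $Q$. Suppose that the key of a formula is its clause set. To return $H$ on this input, the search must begin by branching on $z$. The second branch then retrieves the result of the first from the cache, and the test on $z$ disappears. So the original input does not generate $H$, although the tagged input does.

The same circuit shows that some condition on keys is needed. Call keys *sound* if formulas with the same key are logically equivalent.

**Theorem 2.** *(a) Theorem 1(b) holds for all sound keys, whether or not they satisfy (K). (b) If two formulas have the same key exactly when they are equivalent, then neither $\mathrm{DPLL}_f$ nor $\mathrm{DPLL}_d$ returns $H$ on any input.*

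### 5.2 Tautological Clauses

The definition of a clause used by Huang and Darwiche (2007) admits $t\vee\neg t$. If such clauses are forbidden, one loses only the circuits that have the sink 1 as a conjunct.

**Theorem 3.** *Suppose that the cache is switched off, or that its keys are sound and satisfy (K). On inputs without tautological clauses, the languages of $\mathrm{DPLL}_f$ and $\mathrm{DPLL}_o$ are as in Theorem 1. The language of $\mathrm{DPLL}_d$ consists of the reduced decision-DNNFs in which no and-node has the child 1.*

## 6. Relation to Previous Work

The view of a DPLL trace as a compiled circuit is due to Huang and Darwiche (2005). Their journal paper (Huang & Darwiche, 2007) contains the only earlier proof of the full characterization that we know of. The statement of Theorem 1, the argument of Part I below, and the last two cases of (1) come from that paper. Padding a formula with fresh variables is a standard device. Our contribution is to apply it at the leaves and to verify the result by one induction, which removes the literal orders and colors and also accounts for the cache. Theorem 2(a) spells out their remark that the canonicity of OBDDs (Bryant, 1986) makes the output independent of the caching method.

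Later work has mostly asked what the search can do with a given input. Beame, Li, Roy, and Suciu (2013) derive running-time lower bounds from the fact that traces are decision-DNNFs, and de Colnet (2024) compares variable selection strategies. Capelli (2019) labels 0-sinks with clauses to turn traces into certificates. Beyersdorff, Hoffmann, and Kasche (2025) characterize model counting algorithms by proof systems, including one based on annotated decision-DNNFs. In Theorem 1, by contrast, the circuit is given and the input may be chosen. As in the original proof, that input can be exponentially larger than the circuit.

## 7. Conclusion

We have proved the three trace theorems for exhaustive DPLL by a single argument, valid without a cache and with any cache that distinguishes variable sets. Branching and decomposition undo the two ways of assembling a formula, and a private variable at each leaf keeps the subproblems apart. With a cache that recognizes every logical equivalence, the OBDD theorem remains true and the other two fail.

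## Appendix A

### Proof of Theorem 1

Part I shows that each output lies in the stated language, and Part II that each member of the language is an output.

**Part I.** Each recursive call has fewer variables than its caller, so the search terminates. We show that a call on $\Delta$ returns a circuit of the stated language whose variables lie in $\mathrm{var}(\Delta)$, and which is ordered by $\pi$ in case (b). The induction is on the order in which calls finish.

Lines 1 and 2 return sinks. On Line 3 the children have disjoint variables because the blocks do. Line 4 returns an earlier result for a formula with the same variables, by (K). On Line 6 the variables of the children lie in $\mathrm{var}(\Delta)\setminus\{x\}$, and in case (b) they all follow $x$. The two recording functions keep the result reduced.

**Part II.** Let $G$ be a reduced circuit of the stated language, and define the formulas $\Delta_u$ by (1). In case (b), let $\pi$ be the order of $G$ followed by the tags. Write $G_u$ for the subcircuit of $G$ represented by the tree node $u$. It is immediate from (1) that

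> $(*)$ $\Delta_u$ has no empty clause, and its variables are those of $G_u$ together with the tags of the leaves in the subtree at $u$.

In particular, a call on $\Delta_u$ passes Lines 1 and 2. With the cache switched off, we show by induction that this call can return $G_u$.

- If $u$ is a leaf with label $b$, branch on $t_u$. Both recursive calls return $b$ on Line 1 or 2, so the result is $b$.
- If $u=\langle x,v,w\rangle$, branch on $x$. By $(*)$, $x$ is a variable of $\Delta_u$, is the first one in case (b), and occurs in neither $\Delta_v$ nor $\Delta_w$. Hence $\Delta_u|_{x=0}=\Delta_v$ and $\Delta_u|_{x=1}=\Delta_w$. The result is get-node$(x,G_v,G_w)$.
- If $u=\bigwedge\{v_1,\dots,v_k\}$, which happens only in case (c), decompose into $\Delta_{v_1},\dots,\Delta_{v_k}$. By $(*)$, these blocks are nonempty and have disjoint variables. The result is get-and-node$(\{G_{v_1},\dots,G_{v_k}\})$.

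In the last two cases the result is $G_u$, because $G$ is reduced.

In this execution, the calls that pass Line 2 are the calls on the $\Delta_u$, one for each tree node. Distinct nodes have different sets of leaves, since every internal node has at least two children. By $(*)$ and (K), their formulas have different keys. If the cache is switched on, therefore, every lookup fails and the same execution returns $G$. $\square$

### Proof of Theorem 2

With sound keys or no cache, every call returns a circuit equivalent to its argument. This follows by induction on finishing order, using $\Delta\equiv(\neg x\wedge\Delta|_{x=0})\vee(x\wedge\Delta|_{x=1})$ on Line 6.

(a) Two equivalent reduced OBDDs with the same variable order are isomorphic (Bryant, 1986). By Theorem 1(b), for a fixed $\pi$ the cache-free $\mathrm{DPLL}_o$ therefore returns the same circuit on equivalent formulas. By induction on finishing order, every cache hit supplies the circuit that the cache-free algorithm would have computed. The language is thus unchanged.

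(b) Suppose that some execution returns $H$. The nodes $P$ and $Q$ were created on Line 6 by two different calls. Both calls missed the cache, and both had arguments equivalent to $x\oplus y$. The call creating $P$ branched on $x$, so no call nested inside it has an argument that mentions $x$. The same holds for $Q$ and $y$. Hence neither call is nested inside the other. One of them therefore stored its result before the other began, and the later call could not have missed the cache. $\square$

### Proof of Theorem 3

**Part I.** Branching and decomposition create no tautological clauses, and a nonempty CNF without such clauses is not valid. Results are equivalent to their arguments, so no block on Line 3 yields 1. The rest is Part I of Theorem 1.

**Part II.** Let $G$ be a reduced circuit of the stated language with no conjunct 1. In (1), leave the 1-leaves untagged and give them the empty CNF. Calls on these leaves now return 1 on Line 2.

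Every other node has a tag in its subtree, because a lowest internal node has two distinct sinks as children. Thus $(*)$ still holds, the formulas at these nodes have variables, and the induction of Theorem 1 applies to them unchanged.

Any two of these formulas have different variable sets. If one node lies below the other, its formula has fewer variables. Otherwise the two have disjoint nonempty sets of tags. So every cache lookup again fails, and the execution returns $G$. $\square$
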